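\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{From few leaves to seeds: a subexponential lower bound on the\\ influence of the seed in uniform and affine attachment trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Eldan, Mossel and R\'acz proved that uniform attachment trees grown from different seeds stay at positive total variation distance. We show that for seeds with between $3$ and $k$ vertices this distance is at least $\exp(-Ck^{2/3}\log k)$, and at least $k^{-C}$ if the seeds differ in size. The same bounds hold for every affine preferential attachment rule. The proof compares subtree counts of the two seeds at a cost governed by the number of leaves of the subtree, and shows that subtrees with $O(k^{2/3})$ leaves determine any tree on $k$ vertices.
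\end{abstract}

\section{Introduction}

A uniform attachment tree grows by joining each new vertex to an old one picked uniformly at random. Such a tree never completely forgets the seed from which it started. We ask how much it remembers: how close can the laws of two large trees be, if their seeds are different and have at most $k$ vertices?

We treat a one-parameter family of models. Fix $\alpha\ge0$ and give a vertex of degree $d$ the \emph{weight} $1+\alpha(d-1)$. Starting from a tree $S$ with $|S|\ge2$ vertices, repeatedly join a new vertex to an existing one chosen with probability proportional to its weight. Let $\cT(n,S)$ be the unlabeled, unrooted tree obtained when there are $n$ vertices. The case $\alpha=0$ is uniform attachment, and $\alpha=1$ is linear preferential attachment. The distance $\TV(\cT(n,S),\cT(n,T))$ is non-increasing in $n$, and we set
\[
\delta(S,T)=\lim_{n\to\infty}\TV\bigl(\cT(n,S),\cT(n,T)\bigr).
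\]
The main theorem of Bubeck, Eldan, Mossel and R\'acz~\cite{BEMR} states that, for $\alpha=0$, non-isomorphic seeds with at least three vertices satisfy $\delta(S,T)>0$. Curien, Duquesne, Kortchemski and Manolescu~\cite{CDKM} proved this for $\alpha=1$, and Marchand and Manolescu~\cite{MM} for affine rules. These theorems are qualitative. Our main result strengthens all three.

\begin{theorem}\label{thm:main}
For every $\alpha\ge0$ there is a constant $C$ such that all non-isomorphic trees $S$ and $T$ with $3\le|S|,|T|\le k$ satisfy
\[
\delta(S,T)\ge\exp\bigl(-Ck^{2/3}\log k\bigr).
\]
\end{theorem}

It follows that $\exp(O(k^{2/3}\log k))$ independent copies of $\cT(n,S)$ identify such a seed with high probability, for any $n\ge k$. Indeed, one can apply Hoeffding's inequality to an optimal test for each of the at most $16^k$ pairs of candidates.

For many pairs we obtain a polynomial bound. Let $N_\tau(S)$ be the number of embeddings (injective homomorphisms) of a tree $\tau$ into $S$. For non-isomorphic $S$ and $T$ of the same size, let $p(S,T)$ be the least number of leaves of a tree $\tau$ with $N_\tau(S)\ne N_\tau(T)$.

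\begin{theorem}\label{thm:pair}
For every $\alpha\ge0$ there is a constant $C$ with the following properties.
\begin{itemize}
\item[(a)] If $3\le|S|<|T|=k$, then $\delta(S,T)\ge k^{-C}$.
\item[(b)] If $S$ and $T$ are non-isomorphic and $|S|=|T|=k$, then $\delta(S,T)\ge k^{-Cp(S,T)}$.
\end{itemize}
\end{theorem}

For instance, the bound is polynomial when one of the seeds has a bounded number of leaves, since that seed can serve as $\tau$. The other ingredient of Theorem~\ref{thm:main} is deterministic.

\begin{theorem}\label{thm:comb}
Non-isomorphic trees $S$ and $T$ on $k$ vertices satisfy $p(S,T)\le1000\,k^{2/3}$.
\end{theorem}

We do not determine the best exponent in Theorem~\ref{thm:main}. Section~\ref{sec:limits} shows that for uniform attachment it is at least $1/2$, and that no subexponential bound holds if the seeds are allowed to be random.

\subsection{Our approach and comparison with earlier proofs}

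The question goes back to Bubeck, Mossel and R\'acz~\cite{BMR}, who separated preferential attachment seeds with different degree profiles. The scheme introduced in~\cite{CDKM} and followed in~\cite{BEMR,MM} sums a weight over the embeddings of a pattern, chooses a minimal pattern on which the seeds disagree, and applies a second moment inequality. We keep this outline. We also take from~\cite{BEMR} the idea of weighting an embedding by the sizes of the pieces it cuts off.

Two things are different. First, the statistics of~\cite{BEMR} carry a polynomial weight at every vertex of the pattern. Ours carry a bounded weight at each leaf and none elsewhere. This weight vanishes on small pieces, yet has mean exactly one on every piece cut off by a seed edge. As a result, the second moment grows by a factor $k^C$ per leaf, however long the paths in the pattern are.

Second, a distinguishing pattern is known to exist because the seed itself is one, but the seed may have order $k$ leaves. To find a pattern with fewer leaves, we view a rooted tree as the vector of multiplicities of its branches and use polynomial interpolation. If a signed combination of trees annihilates all polynomials of low degree in these multiplicities, then its branches must be repeated many times. The distinct branches then have small total size, and this pays for the degree of the interpolation.

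\subsection{Further related work}

Lugosi and Pereira~\cite{LP} and Devroye and Reddad~\cite{DR} study the location of the seed inside a uniform attachment tree. They bound the sizes of confidence sets of vertices, whereas our bounds concern the isomorphism class of the seed.

Theorem~\ref{thm:comb} resembles the theorem of Krasikov and Roditty~\cite{KR} that a word of length $n$ is determined by the counts of its subsequences of length $O(\sqrt n)$. For rooted binary trees with $n$ leaves, Clifton et al.~\cite{Cl} ask how large leaf-induced subtrees must be for their counts to determine the tree. They prove a logarithmic lower bound and the upper bound $n-1$. Their subtrees have vertices of degree two suppressed, while ours do not. Lin~\cite[Proposition B.2]{Lin} iterates a four-subtree construction of~\cite{Cl} to obtain trees that cannot be told apart by the lengths spanned by order $\sqrt n$ random leaves. We use that construction in Section~\ref{sec:limits}.

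\section{Sides of edges and their sizes: a first example}\label{sec:example}

We first set up the probabilistic tools, and then use them to prove Theorem~\ref{thm:pair}(a), where it is enough to estimate the number of leaves of the seed. Throughout, $\lambda=1+\alpha$, $k\ge3$, and $C$ denotes a constant that depends only on $\alpha$ and may change from line to line.

\subsection{Preliminary facts}

We use the classical continuous-time embedding, in which each vertex produces children at a rate equal to its weight. Let $R=R_t(S)$ be the tree at time $t$ grown from a seed $S$ with $k$ vertices. A tree on $n$ vertices has total weight $\lambda n-2\alpha$. Hence the law of $|R|$ depends only on $k$ and $t$, and given $|R|=n$ the tree $R$ has the law of $\cT(n,S)$. For two seeds of size $k$, possibly random, it follows that
\[
\TV(R_t(S),R_t(T))=\sum_n\P(|R|=n)\,\TV(\cT(n,S),\cT(n,T))\longrightarrow\delta(S,T)\qquad(t\to\infty).
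\]
Write $\E_S$ for expectation with seed $S$. For any function $Z$ of the unlabeled tree $R$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tv}
\TV(R_t(S),R_t(T))\ge\frac{(\E_SZ-\E_TZ)^2}{2(\E_SZ^2+\E_TZ^2)}.
\end{equation}
Our statistics will depend on $t$, but our bounds will not.

Deleting the seed edges from $R$ leaves $k$ independent rooted trees, which we call \emph{bushes}. Deleting the seed vertices leaves a multiset of rooted trees, the \emph{outer forest}. The law of the outer forest depends on $S$ only through its total weight, and hence only through $k$. Indeed, new trees appear in it at a rate equal to that weight plus $\alpha$ times the number of trees already present.

A \emph{side} of an edge is one of the two components left when the edge is removed. A side with $n$ vertices has total weight $1+\lambda(n-1)$. So if a side of a seed edge contains $j$ seed vertices, then its size is distributed as $X_j$, the state at time $t$ of the birth process with these rates started from $j$. Let $M=e^{\lambda t}$, and take $t$ such that $M$ is an integer with $M\ge16k^2$. The next two facts are proved in the appendices.

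\begin{fact}\label{fact:weights}
There are a number $\eta=k^{-C}$ and functions $f,g$ on the positive integers, both vanishing on $[1,\eta M]$, such that $|f|\le Ck^2$, $0\le g\le2$, and
\[
\E f(X_j)=\one_{\{j=1\}},\qquad \E g(X_j)=1\qquad\text{for }1\le j\le k.
\]
\end{fact}

Call a vertex \emph{heavy} if it lies in the seed or has more than $\eta M$ descendants in its bush, counting itself. Let $H$ be the number of heavy vertices. If both sides of an edge have more than $\eta M$ vertices, then both of its endpoints are heavy.

\begin{fact}\label{fact:heavy}
For every seed with $k$ vertices and every integer $1\le m\le2k$, we have $\E H^m\le k^{Cm}$.
\end{fact}

\subsection{Seeds of different sizes: a proof of Theorem~\ref{thm:pair}(a)}

Define
\[
Z_1=\sum_Af(|A|)\,g(|R|-|A|),\qquad Z_2=\sum_{A\cap A'=\emptyset}f(|A|)f(|A'|),
\]
where $A$ and $A'$ range over the sides of all edges of $R$, and pairs are ordered. Only edges with two heavy endpoints contribute, and there are fewer than $H$ of them. Thus both statistics have second moment at most $k^C$.

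We compute their means for a seed with $k$ vertices and $L$ leaves. By Fact~\ref{fact:weights} and the independence of the bushes, the terms involving only seed edges contribute $L$ to $\E Z_1$ and $L(L-1)$ to $\E Z_2$. The sum of the terms involving no seed edge is a function of the outer forest, so its mean does not depend on the shape of the seed.

In the remaining terms of $Z_2$, one side $A$ belongs to a seed edge, and the other side $A'$ consists of the descendants of a non-seed vertex outside $A$. For fixed $A$, the sum of $f(|A'|)$ is independent of $|A|$. The mean of the product therefore vanishes unless $A$ is the bush of a leaf of the seed. In that case it equals a number $b$ determined by the total weight of the other $k-1$ seed vertices, which is always $\lambda k-2\alpha-1$. Also $|b|\le Ck^2\E H\le k^C$. We have shown that
\[
\E Z_1=L+b_1,\qquad \E Z_2=L(L-1)+2bL+b_2,
\]
where $b,b_1,b_2$ are the same for all seeds of size $k$.

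Let $L_T$ be the number of leaves of $T$, and set $Z=Z_2+(1-2b-2L_T)Z_1$. Then $\E Z-\E_TZ=(L-L_T)^2$ and $\E Z^2\le k^C$. We may replace $S$ by the random seed $\cT(k,S)$ without changing $\delta(S,T)$. The tree $\cT(k-1,S)$ has at least three vertices, so it has both a leaf and a non-leaf. Attaching to the former preserves the number of leaves, attaching to the latter increases it, and each happens with probability at least $1/(\lambda k)$. Hence $\E(L-L_T)^2\ge1/(\lambda k)$ for this random seed, and~\eqref{eq:tv} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}

For seeds of different sizes, Theorem~\ref{thm:main} follows from Theorem~\ref{thm:pair}(a). For seeds of equal size, it follows by inserting Theorem~\ref{thm:comb} into Theorem~\ref{thm:pair}(b). We prove Theorem~\ref{thm:pair}(b) in Section~\ref{sec:stat} and Theorem~\ref{thm:comb} in Sections~\ref{sec:rooted}--\ref{sec:finish}.

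\subsection{Statistics weighted at the leaves}\label{sec:stat}

Let $\tau$ be a tree with at least three vertices. Given an embedding $\phi:\tau\to R$ and a leaf $u$ of $\tau$, consider the image of the edge at $u$, and let $A_\phi(u)$ be its side containing $\phi(u)$. These sides are disjoint for different leaves. Define
\[
Z_\tau=\sum_{\phi:\tau\to R}\ \prod_{u\text{ leaf of }\tau}g\bigl(|A_\phi(u)|\bigr).
\]

\begin{lemma}\label{lem:mean}
There are numbers $\beta_\tau\ge1$, $\beta_\sigma$ and $\beta_0$ such that every seed $S$ with $k$ vertices satisfies
\[
\E_SZ_\tau=\beta_\tau N_\tau(S)+\sum_\sigma\beta_\sigma N_\sigma(S)+\beta_0,
\]
where the sum is over the proper subtrees $\sigma$ of $\tau$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pair}(b)]
Let $p=p(S,T)\le k$. Among the trees with at most $p$ leaves and $N_\tau(S)\ne N_\tau(T)$, choose $\tau$ with the fewest vertices. Since $|S|=|T|$, we have $|\tau|\ge3$. A proper subtree of $\tau$ has at most $p$ leaves, so its counts in $S$ and $T$ agree. Lemma~\ref{lem:mean} then gives $|\E_SZ_\tau-\E_TZ_\tau|\ge1$.

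Suppose that $\phi$ contributes to $Z_\tau$. Then $|A_\phi(u)|>\eta M$ for each leaf $u$. The opposite side is also larger than $\eta M$, because it contains $A_\phi(u')$ for another leaf $u'$. So $\phi$ maps all leaves to heavy vertices. An embedding of one tree in another is determined by the images of the leaves, and hence $0\le Z_\tau\le(2H)^p$. By Fact~\ref{fact:heavy}, $\E Z_\tau^2\le k^{Cp}$ under both seeds. Now apply~\eqref{eq:tv}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
We group the embeddings according to $\sigma=\phi^{-1}(S)$, which is either empty or a subtree of $\tau$. If $\sigma$ is empty or is a single leaf of $\tau$, then $\phi(\tau)$ lies in one tree of the outer forest together with the edge joining that tree to the seed. The total contribution of these embeddings is a function of the outer forest. Its mean is $\beta_0$.

Fix any other $\sigma$, and fix the restriction $\psi:\sigma\to S$ of $\phi$. For $u\in\sigma$, let $\tau_u$ be the component of $u$ after the edges of $\sigma$ are deleted from $\tau$. Its root $u$ has $m_u=\deg_\tau(u)-\deg_\sigma(u)$ children. Extending $\psi$ to $\phi$ amounts to embedding each $\tau_u$ in the bush of $\psi(u)$, root to root. The sum over these extensions is a product with one factor for each $u\in\sigma$.

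If $u$ is a leaf of $\tau$, then its edge lies in $\sigma$ and $m_u=0$. Its factor is $g$ applied to the size of a side of a seed edge, and has mean one. If $u$ is not a leaf of $\tau$, its factor is a weighted count of the embeddings of $\tau_u$, and depends only on the bush of $\psi(u)$. Different factors involve disjoint sets of bushes, so they are independent.

Consider a vertex of initial weight $x$. The birth times of ordered $m$-tuples of its distinct children have intensity
\[
x^{(m)}\prod_{i=1}^me^{\alpha s_i}\,ds_i,\qquad\text{where }x^{(m)}=x(x+\alpha)\cdots(x+(m-1)\alpha).
\]
Indeed, the births form a Poisson process of rate $x$ if $\alpha=0$. If $\alpha>0$, they form a mixed Poisson process of rate $\alpha Ge^{\alpha s}$ with $G\sim\mathrm{Gamma}(x/\alpha)$. Given the birth times, the subtrees of the children are independent, and their laws do not involve $x$. Since $g\ge0$, the mean contribution of $(\sigma,\psi)$ is therefore
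\begin{equation}\label{eq:contrib}
b_\sigma\prod_{u\in\sigma}\bigl(1+\alpha(\deg_S\psi(u)-1)\bigr)^{(m_u)},
\end{equation}
where $b_\sigma\ge0$ does not depend on $S$ or $\psi$, and $b_\tau=1$.

Put $e_u=\deg_S\psi(u)-\deg_\sigma(u)$. Expand the factor of $u$ in~\eqref{eq:contrib} in the falling factorials $[e_u]_i$ with $0\le i\le m_u$. The coefficient of $[e_u]_{m_u}$ is $\alpha^{m_u}\ge0$, with $0^0=1$. Moreover,
\[
\sum_\psi\prod_{u\in\sigma}[e_u]_{i_u}=N_{\sigma'}(S),
\]
where $\sigma'$ is obtained from $\sigma$ by adding $i_u$ pendant vertices at each $u$. The tree $\sigma'$ is isomorphic to a subtree of $\tau$. It can be all of $\tau$ only if $i_u=m_u$ for every $u$, and then its coefficient is nonnegative. The term $\sigma=\tau$ has coefficient one, so $\beta_\tau\ge1$.
\end{proof}

\subsection{Rooted trees and signed combinations}\label{sec:rooted}

Rooted trees are taken up to isomorphism. A \emph{branch} of a rooted tree $a$ is the subtree of descendants of a child of the root, and $a(y)$ denotes the number of branches of $a$ isomorphic to $y$. These multiplicities determine $a$. A \emph{tip} is a non-root vertex without children.

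For rooted trees $\tau$ and $a$, let $h_\tau(a)$ count the maps $\tau\to a$, not necessarily injective, that preserve the root and the parent relation. For real $d\ge0$, let $\cP_d$ be the linear span of the functions $h_\tau$ for which $\tau$ has at most $d$ tips. It contains the constants. We use three properties.
\begin{itemize}
\item[(P1)] If $Q\in\cP_d$ and $Q'\in\cP_{d'}$, then $QQ'\in\cP_{d+d'}$. (Identify the roots of two patterns.)
\item[(P2)] If $Q\in\cP_d$ and $d\ge1$, then $\widehat Q(a)=\sum_ya(y)Q(y)$ belongs to $\cP_d$. (Add a new root above the pattern.)
\item[(P3)] On any finite family of trees, $|a|$ agrees with an element of $\cP_1$. (Sum over paths.)
\end{itemize}

A \emph{combination} is a nonzero, finitely supported real function $c$ on rooted trees. Write $c[Q]=\sum_ac(a)Q(a)$, and define
\[
K(c)=\sum_{a:\,c(a)\ne0}|a|,\qquad D(c)=\inf\{d:\ c[Q]\ne0\text{ for some }Q\in\cP_d\}.
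\]
We need only differences of two trees, but the induction runs over all combinations.

\begin{proposition}\label{prop:comb}
Let $\Phi(x)=500x^{2/3}$. Every combination satisfies $D(c)\le\Phi(K(c))$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:comb}]
Let $d=\lfloor\Phi(2k+2)\rfloor$, so that $d+2\le1000k^{2/3}$ for $k\ge3$. Suppose that $N_\sigma(S)=N_\sigma(T)$ for every $\sigma$ with at most $d+2$ leaves. We show that $S$ and $T$ are isomorphic.

The \emph{shape} of a tuple of vertices is the isomorphism class of the subtree it spans, with the entries of the tuple marked. The number of tuples of a given shape is $N_\sigma$, where $\sigma$ is the underlying tree. So $S$ and $T$ have equally many tuples of each shape with at most $d+2$ entries. In particular, they have the same diameter, and the same number $\Pi>0$ of ordered pairs $(z,z')$ attaining it.

All longest paths of a tree have the same midpoint. Root $S$ and $T$ there, subdividing the central edge if the diameter is odd, and call the results $S^\circ$ and $T^\circ$. Let $\tau$ have $m\le d$ tips. A map counted by $h_\tau(S^\circ)$ is determined by the images $x_1,\dots,x_m\in S$ of the tips. If $(z,z')$ attains the diameter, then the span of $(z,z',x_1,\dots,x_m)$ contains the midpoint and its paths to the $x_i$. The shape of this tuple therefore decides whether $x_1,\dots,x_m$ arise from such a map.

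Counting tuples gives $\Pi h_\tau(S^\circ)=\Pi h_\tau(T^\circ)$. If $S^\circ\ne T^\circ$, this contradicts Proposition~\ref{prop:comb} for the combination $\one_{S^\circ}-\one_{T^\circ}$. Hence $S^\circ=T^\circ$, and $S$ is isomorphic to $T$.
\end{proof}

\subsection{Interpolation estimates}

We prove Proposition~\ref{prop:comb} by induction on $K(c)$. Until the end of Section~\ref{sec:finish}, we assume that the proposition holds for all combinations $\tilde c$ with $K(\tilde c)<K(c)$. This assumption passes to every restriction of $c$, so the estimates below apply to restrictions too.

Let $F$ be the support of $c$, and write $r=|F|$ and $K=K(c)$. The \emph{order} $j=j(c)$ is the least degree of a polynomial $P$ in the multiplicities $a(y)$ with $c[P]\ne0$. By interpolation, $j\le r-1$.

Call a rooted tree $y$ \emph{active} if $a(y)$ is not constant over $a\in F$, and \emph{rich} if it takes at least three values. Let $\kappa=\kappa(c)$ be the sum of $|y|$ over active $y$, and let $\kappa_*\le\kappa$ be the sum over rich $y$. With $\mu(y)=\sum_{a\in F}a(y)$, we have
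\begin{equation}\label{eq:budget}
\kappa\le\sum_{y\text{ active}}|y|\,\mu(y)<K.
\end{equation}

By the induction hypothesis, no combination supported on active trees annihilates $\cP_{\Phi(\kappa)}$. So every function on the active trees is the restriction of an element of $\cP_{\Phi(\kappa)}$. By (P2), every affine function of the multiplicities agrees on $F$ with an element of $\cP_{\Phi(\kappa)}$. Now (P1) gives
\begin{equation}\label{eq:order}
D(c)\le j\,\Phi(\kappa).
\end{equation}

Suppose that $a(y)$ takes $q\ge2$ values on $F$. These values divide $F$ into $q$ \emph{fibers}. Let $c'$ be the restriction of $c$ to one of them. The indicator of this fiber is a polynomial of degree $q-1$ in $a(y)$, and therefore
\begin{equation}\label{eq:fiber}
D(c)\le(q-1)\Phi(\kappa)+D(c'),\qquad j(c)\le q-1+j(c').
\end{equation}
If the smallest fiber has $\rho$ elements, then
\begin{equation}\label{eq:mult}
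j\le q+\rho-2,\qquad \mu(y)\ge\rho\,q(q-1)/2.
\end{equation}
The first inequality follows from~\eqref{eq:fiber}. The second holds because the $q$ values are distinct nonnegative integers. In particular, if $j\ge2$, then every active $y$ has $\mu(y)\ge2$, and so $\kappa\le K/2$.

For four trees we need a refinement of~\eqref{eq:order}.

\begin{lemma}\label{lem:four}
If $r=4$ and $j=2$, then $D(c)\le2\Phi\bigl((\kappa+\kappa_*)/2\bigr)$.
\end{lemma}

\begin{proof}
If every active tree is rich, this is~\eqref{eq:order}. Otherwise some $y_0$ has exactly two fibers. By~\eqref{eq:mult} they are pairs, say $\{a,b\}$ and $\{a',b'\}$. Identify trees with their multiplicity vectors. Since $c$ annihilates affine functions,
\[
c(a)=-c(b),\qquad c(a')=-c(b'),\qquad c(a)(a-b)+c(a')(a'-b')=0.
\]
The vectors $u=a-b$ and $u'=a+b-a'-b'$ are supported on active trees. They are combinations, because $a\ne b$ and $u'(y_0)\ne0$. Expanding and using the relations above, we get
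\begin{equation}\label{eq:factor}
c\bigl[\widehat Q\,\widehat{Q'}\bigr]=\frac{c(a)}2\bigl(u[Q]\,u'[Q']+u'[Q]\,u[Q']\bigr).
\end{equation}

Let $d=\Phi(K(u))$ and $d'=\Phi(K(u'))$. We claim that $D(c)\le d+d'$. Since~\eqref{eq:factor} is symmetric in $u$ and $u'$, we may assume for this claim that $d\le d'$. By induction, there is $Q\in\cP_d$ with $u[Q]\ne0$. If $u'[Q]\ne0$, take $Q'=Q$. Otherwise take $Q'\in\cP_{d'}$ with $u'[Q']\ne0$. In both cases~\eqref{eq:factor} is nonzero, which proves the claim.

Finally, suppose that $y$ is not rich and $u(y)\ne0$. Then $a'(y)\ne b'(y)$ as well, so $\{a(y),b(y)\}=\{a'(y),b'(y)\}$ and $u'(y)=0$. Hence $K(u)+K(u')\le\kappa+\kappa_*$, and the lemma follows from the concavity of $\Phi$.
\end{proof}

\subsection{Trees of equal size}

The next lemma provides the gain that drives the induction.

\begin{lemma}\label{lem:equal}
If $j\ge2$ and all trees in $F$ have the same size, then $D(c)\le0.997\,\Phi(K)$.
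\end{lemma}

\begin{proof}
Let $s=K/r$ be the common size, and let $V=D(c)/\Phi(K)$.

\medskip\noindent\textbf{Case 1: $j=2$.}
If $\kappa\le K/3$, then~\eqref{eq:order} gives $V\le2\cdot3^{-2/3}<0.97$. Assume that $\kappa>K/3$. By~\eqref{eq:budget}, some active $y$ has $\mu(y)=2$. By~\eqref{eq:mult}, any such $y$ has two fibers, each with at least two elements. Thus $r\ge4$, and $y$ occurs once in each of exactly two trees. These two trees have opposite coefficients, since $c$ annihilates $a\mapsto a(y)$.

Call a pair arising in this way a \emph{link}. Its \emph{load} is the sum of $|y|$ over the $y$ with $\mu(y)=2$ that occur in this pair. Let $\ell$ be the number of links, and let $\{a,b\}$ be a link of maximal load $w$. Let $\kappa'$ be the sum of $|y|$ over the $y$ with $a(y)\ne b(y)$. Then
\begin{equation}\label{eq:links}
3\kappa-\ell w\le K,\qquad \kappa'\le\min\{\kappa-w,\ 2s-2w\},\qquad D(c)\le\Phi(\kappa)+\Phi(\kappa').
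\end{equation}
The first inequality follows from~\eqref{eq:budget}. The second holds because the trees counted in $w$ are active and satisfy $a(y)=b(y)=1$. For the third, apply~\eqref{eq:fiber} to the fiber $\{a,b\}$, and then apply~\eqref{eq:order} to the restriction, which has order one.

Suppose that $r=4$. Rich trees have $\mu\ge3$, so $2\kappa+\kappa_*\le K$. Since $\kappa_*\le\kappa$, this gives $\kappa+\kappa_*\le2K/3$. Lemma~\ref{lem:four} yields $V\le2\cdot3^{-2/3}$.

Suppose that $r=5$. The coefficients of $c$ sum to zero, so two disjoint links would force the fifth coefficient to vanish. Links join coefficients of opposite signs, so they contain no triangle. They therefore form a star. A star with four links would have nonzero coefficient sum, and so $\ell\le3$. Now~\eqref{eq:links} gives $\kappa\le5s/3+w$ and
\[
\kappa'\le\min\{5s/3,\ 2s-2w\}\le11s/6-w.
\]
Thus $\kappa+\kappa'\le7K/10$, and concavity gives $V\le2(7/20)^{2/3}<0.994$.

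Suppose that $r\ge6$, and put $x=\kappa/K\in(1/3,1/2]$. The links form a bipartite graph, so $\ell\le r^2/4$ and $w\ge4(3x-1)K/r^2$. Therefore
\[
\frac{\kappa'}K\le\frac2r-\frac{8(3x-1)}{r^2}\le\frac{5-6x}9,
\]
because the middle expression decreases in $r$ for $r\ge6$. The function $x^{2/3}+((5-6x)/9)^{2/3}$ increases on $(0,15/26)$. Evaluating it at $x=1/2$ gives
\[
V\le(1/2)^{2/3}+(2/9)^{2/3}<0.997.
\]

\medskip\noindent\textbf{Case 2: $j\ge3$.}
By~\eqref{eq:mult}, every rich tree now has $\mu\ge6$. Choose an active $y$ with $\mu(y)$ minimal, so that $\kappa\le K/\mu(y)$. Let $q$ and $\rho$ be as in~\eqref{eq:mult}; then $q+\rho\ge5$. Let $c'$ be the restriction of $c$ to a smallest fiber of $y$, so that $K(c')\le K/q$. By~\eqref{eq:fiber},~\eqref{eq:mult} and the induction hypothesis,
\begin{equation}\label{eq:generic}
V\le\left(\frac{4(q-1)}{q^2\rho^2}\right)^{1/3}+q^{-2/3}.
\end{equation}
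If $\rho=1$, then $D(c')=0$ and the last term can be dropped. In that case $q\ge4$, and $V\le(3/4)^{1/3}<0.91$.

The right side of~\eqref{eq:generic} decreases in both $q\ge2$ and $\rho$. It is less than $0.98$ at $(q,\rho)=(4,2)$, $(3,3)$ and $(2,5)$. This leaves three pairs.
\begin{itemize}
\item $(q,\rho)=(3,2)$. Here $j=3$ and $\kappa\le K/6$, so~\eqref{eq:order} gives $V\le3\cdot6^{-2/3}<0.91$.

\item $(q,\rho)=(2,3)$. Here $j(c')=2$ by~\eqref{eq:fiber}. By~\eqref{eq:mult} applied to $c'$, every tree active for $c'$ is rich. Hence $D(c)\le\Phi(\kappa)+2\Phi(\kappa_*)$. All trees active for $c$ have $\mu\ge3$, so $3\kappa+3\kappa_*\le K$. Since $\kappa_*\le\kappa$, we get $\kappa+2\kappa_*\le K/2$. By concavity, $V\le3\cdot6^{-2/3}$.

\item $(q,\rho)=(2,4)$. All active trees have $\mu\ge4$, so $4\kappa+2\kappa_*\le K$. Also $j(c')\in\{2,3\}$. If $j(c')=2$, then Lemma~\ref{lem:four} applied to $c'$ gives
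\[
D(c)\le\Phi(\kappa)+2\Phi\bigl((\kappa+\kappa_*)/2\bigr)\le3\Phi(K/6),
\]
and again $V\le3\cdot6^{-2/3}$. If $j(c')=3$, then by~\eqref{eq:mult} every tree active for $c'$ has four distinct multiplicities on the support of $c'$. So $\kappa(c')\le K(c')/6\le K/12$, and $V\le4^{-2/3}+3\cdot12^{-2/3}<0.97$.\qedhere
\end{itemize}
\end{proof}

\subsection{Completing the induction}\label{sec:finish}

\begin{proof}[Proof of Proposition~\ref{prop:comb}]
If $j\le1$, the bound follows from~\eqref{eq:budget} and~\eqref{eq:order}. This includes the base case $K=1$. So let $j\ge2$, and recall that $\kappa\le K/2$.

The trees in $F$ have at most $\sqrt{2K}$ distinct sizes. Let $c'$ be the restriction of $c$ to the trees of one of these sizes. Interpolating in $|a|$ and using (P3), we get $D(c)\le\sqrt{2K}+D(c')$. If $j(c')\le1$, then $D(c')\le\Phi(\kappa(c'))\le\Phi(K/2)$. Otherwise Lemma~\ref{lem:equal} applies to $c'$. In both cases $D(c')\le0.997\,\Phi(K)$. Since $\sqrt{2K}\le0.003\,\Phi(K)$, we conclude that $D(c)\le\Phi(K)$.
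\end{proof}

\section{Discussion}

\subsection{Limits on further improvement}\label{sec:limits}

The following examples serve only to delimit Theorem~\ref{thm:main}. The first adapts the four-subtree construction of~\cite{Cl,Lin}. The second shows that any subexponential bound has to use the fact that the seeds are deterministic.

\begin{proposition}
Let $\alpha=0$. There is $\varepsilon>0$ such that for all large $k$ there exist
\begin{itemize}
\item[(a)] non-isomorphic trees $S,T$ on $k$ vertices with $\delta(S,T)\le\exp(-\varepsilon\sqrt k)$;
\item[(b)] random trees $S,T$ on $k$ vertices, supported on disjoint sets of isomorphism classes, with $\delta(S,T)\le\exp(-\varepsilon k)$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $[a_1,\dots,a_m]$ for the rooted tree with branches $a_1,\dots,a_m$, and $\bullet$ for a single vertex. Let $P_a$ be the law of the rooted tree grown from $a$ up to time $t\ge1$. Then $P_{[a_1,\dots,a_m]}=\langle P_{a_1},\dots,P_{a_m}\rangle$, where the bracket attaches independent trees with the given laws to the root of an independent bush. The bracket extends to a symmetric multilinear map on signed measures, and $\|\langle\pi_1,\dots,\pi_m\rangle\|\le\prod_i\|\pi_i\|$ in the $\ell^1$ norm. Forgetting the root, or adding branches $\bullet$ to both seeds, cannot increase distances. In our final examples the root is the unique centroid, so distinct rooted seeds are also distinct as unrooted trees.

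The trees $U=[\bullet,\bullet]$ and $W=[[\bullet]]$ each become $[\bullet,[\bullet]]$ at their first birth with probability at least $1/3$, and that birth occurs at rate $3$. Hence $P_U=\frac14\gamma+\frac34\gamma_U$ and $P_W=\frac14\gamma+\frac34\gamma_W$ for some probability measures $\gamma,\gamma_U,\gamma_W$.

(a) Let $a_0$ have $m+1$ branches $U$ and $m$ branches $W$, and let $b_0$ have these numbers exchanged. Couple the numbers of copies of $\gamma_U$ and of $\gamma_W$. For a large absolute constant $m$, this gives
\[
\|P_{a_0}-P_{b_0}\|\le4\,\TV\bigl(\mathrm{Bin}(m+1,\tfrac34),\mathrm{Bin}(m,\tfrac34)\bigr)\le\tfrac14.
\]
Set $a_{i+1}=[[a_i,a_i],[b_i,b_i]]$ and $b_{i+1}=[[a_i,b_i],[a_i,b_i]]$. These trees are distinct by induction. With $\Delta_i=P_{a_i}-P_{b_i}$, multilinearity gives
\[
\Delta_{i+1}=\bigl\langle\langle P_{a_i},P_{b_i}\rangle,\langle\Delta_i,\Delta_i\rangle\bigr\rangle-\bigl\langle\langle P_{a_i},\Delta_i\rangle,\langle P_{b_i},\Delta_i\rangle\bigr\rangle.
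\]
So $\|\Delta_{i+1}\|\le2\|\Delta_i\|^2$ and $2\|\Delta_i\|\le2^{-2^i}$, while $|a_i|+1=|b_i|+1=4^i(|a_0|+1)$. Take the largest $i$ with $|a_i|\le k$, and add branches $\bullet$ to reach size $k$.

(b) Let $m=\lfloor(k-1)/3\rfloor$, and choose $m$ branches independently and uniformly from $\{U,W\}$. Condition the number of copies of $W$ to be even for $S$ and odd for $T$. The resulting laws differ by $2^{1-m}\langle P_U-P_W,\dots,P_U-P_W\rangle$, which has norm at most $2(3/4)^m$. Add branches $\bullet$ to reach size $k$.
\end{proof}

\subsection{Open problems}

\begin{enumerate}
\item What is the best exponent in Theorem~\ref{thm:main}? For uniform attachment it lies in $[1/2,2/3]$. A bound $p(S,T)\le k^{1/2+o(1)}$ would show that it is $1/2$.
\item If $S$ is itself a uniform attachment tree on $k$ vertices, is $\min_{T\not\cong S}\delta(S,T)$, taken over trees $T$ on $k$ vertices, at least $k^{-C}$ with high probability?
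\item What is the best power of $k$ in Theorem~\ref{thm:pair}(a)?
\end{enumerate}

\appendix

\section{Construction of the weights}

We prove Fact~\ref{fact:weights}. Let $\nu=1/\lambda\in(0,1]$. The birth process has rate $\lambda(n-1+\nu)$ in state $n$, so $X_j$ has the shifted negative binomial law
\[
\pi_j(n)=\frac{\Gamma(n-1+\nu)}{\Gamma(j-1+\nu)\,(n-j)!}\,M^{-(j-1+\nu)}(1-1/M)^{n-j},\qquad n\ge j.
\]
For all $n\ge1$, the ratio $\pi_j(n)/\pi_1(n)$ is a constant multiple of $(n-1)\cdots(n-j+1)$. Thus $\pi_j(n)=P_j(n/M)\pi_1(n)$, where $P_j$ is a polynomial of degree $j-1$ with $P_j(1/M)=\one_{\{j=1\}}$. For $1\le n\le M$, the probability $\pi_1(n)$ is within a constant factor of $n^{\nu-1}M^{-\nu}$. In particular $\pi_1(n)\ge1/(CM)$ in this range, and $\sum_{n\le\eta M}\pi_1(n)\le C\eta^\nu$ for $0<\eta\le1$.

Suppose that $\eta\le1/(16k^2)$, and let $I$ be the set of integers in $(\eta M,M]$. Let $P$ be a polynomial of degree less than $k$, and let $\|P\|_\infty$ be its maximum modulus on $[0,1]$. Markov's polynomial inequality states that $\|P'\|_\infty\le2k^2\|P\|_\infty$. Hence $|P|\ge\|P\|_\infty/2$ on a subinterval of $[0,1]$ of length $1/(4k^2)$. Since $M\ge16k^2$, this subinterval contains at least $M/(8k^2)$ points $n/M$ with $n\in I$. It follows that
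\[
\|P\|_\infty\le Ck^2\sum_{n\in I}|P(n/M)|\,\pi_1(n).
\]

View the polynomials of degree less than $k$ as a subspace of $L^1(I,\pi_1)$. On this subspace the functionals
\[
P\mapsto P(1/M)\qquad\text{and}\qquad P\mapsto\sum_{n\le\eta M}P(n/M)\pi_1(n)
\]
have norms at most $Ck^2$ and $Ck^2\eta^\nu$. Take $\eta=k^{-C'}$, with $C'$ large enough that $\eta\le1/(16k^2)$ and the second norm is at most one. By the Hahn--Banach theorem, the two functionals are represented by functions $f$ and $g_0$ on $I$ with $|f|\le Ck^2$ and $|g_0|\le1$. Extend both by zero, and set $g=g_0+\one_{\{n>\eta M\}}$. Applying the representations to $P_j$ gives the two required means. \qed

\section{Moments of the number of heavy vertices}

We prove Fact~\ref{fact:heavy}. Let $E_h$ be the event that some heavy vertex lies at distance $h\ge1$ from the seed. Vertices at the same distance have disjoint sets of descendants, so
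\begin{equation}\label{eq:H}
H\le k+\frac{|R|}{\eta M}\sum_{h\ge1}\one_{E_h}.
\end{equation}

A vertex of initial weight $x$ has expected weight $xe^{\alpha s}$ at age $s$. The seed has total weight at most $\lambda k$, and later vertices start with weight one. By convolution, the expected number of vertices born at distance $h$ during $ds$ is at most $\lambda ke^{\alpha s}s^{h-1}\,ds/(h-1)!$. The number of descendants of such a vertex is dominated by a Yule process of rate $\lambda$, so its second moment at time $t$ is at most $2M^2e^{-2\lambda s}$. By Markov's inequality,
\[
\P(E_h)\le\frac{2\lambda k}{\eta^2}\int_0^\infty e^{-(2+\alpha)s}\frac{s^{h-1}}{(h-1)!}\,ds\le k^C2^{-h}.
\]

Similarly, $|R|$ is dominated by a sum of $k$ geometric variables of mean $M$. Each of these is dominated by $1+M\xi$, where $\xi$ is a standard exponential variable. Hence the $L^{2m}$ norm of $|R|/M$ is at most $k(2m+1)$. Applying the Minkowski and Cauchy--Schwarz inequalities to~\eqref{eq:H}, we obtain for $m\le2k$ that
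\[
(\E H^m)^{1/m}\le k+\frac{k(2m+1)}\eta\sum_{h\ge1}\bigl(k^C2^{-h}\bigr)^{1/(2m)}\le k^{C''},
\]
with $C''$ depending only on $\alpha$. \qed

\end{document}
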